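# Learning from Two Signals: Dismissing Repeated News Makes the Outcome Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Tan (2016) consider agents who infer signals from their neighbors' reported beliefs and dismiss any signal they have seen before. With generic signals, this rule gives correct learning in every network, provided one agent receives all the information. I show that with two informed agents, no algorithm can tell in which networks it does so. I formalize the rule for networks without triangles, assuming each agent knows what a neighbor infers from her. From any two-counter machine, I construct such a network, with at most three neighbors per agent, in which two agents each receive one generic initial signal. All agents reach the Bayesian posterior if the machine accepts. They reach exactly the opposite log odds if it rejects, and learning never stops if it runs forever. Even when the agents learn correctly, the time they take has no computable bound in the number of agents.

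JEL: D83, D85

Keywords: social learning, local networks, repeated information, undecidability.

## 1 Introduction

A person who hears the same story from two friends will often suspect a common source and count the story once. This defense against double counting is attractive because it requires no knowledge of who talks to whom. She only has to remember what she has already heard.

Li and Tan (2016) examine this defense in a model of learning from local information. Their agents report beliefs and treat any unexpected movement in a neighbor's report as a new signal. That procedure aggregates information correctly in social quilts, which are trees of cliques. Elsewhere a signal can be counted many times. In their Section 5.3, agents therefore keep lists of past signals and dismiss exact repetitions. Their Proposition 9 shows that this repairs *every* network, as long as all signals enter through one agent. Their Example 6 shows that with two informed agents, learning can stop at a wrong consensus.

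The natural next step is to describe the networks in which the rule copes with two given informed agents, in the way that social quilts describe where the original procedure works. This paper shows that no checkable description exists. The result concerns the rule as formalized in Section 2, for networks without triangles and agents who know what each neighbor infers from them.

Specifically, let two agents receive generic initial signals with log-likelihood ratios $x$ and $y$, and let no other information arrive. Theorem 1 turns any two-counter machine, and hence any computer program, into a network in which nobody has more than three neighbors. If the program accepts, all log odds end at the Bayesian value $x+y$. If it rejects, they end at $-(x+y)$. If it never halts, learning never stops. No algorithm can therefore separate the networks that learn correctly from those that reverse the evidence. Moreover, while one signal is learned in the time it takes to cross the network, two signals can take longer than any computable function of the network's size.

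To see where this comes from, consider an agent who receives two different signals at once. A third neighbor sees only their sum, which is on nobody's list and spreads as news. Later that neighbor passes her one of the original signals and expects a reaction. She does not react, so he infers that she has received an opposite signal. The agents can thus add and negate, and their lists let them test for equality.

Three difficulties stand between these operations and the theorem. Links are undirected, so every intermediate result reaches every agent and can disturb the rest of the computation. A signal is accepted only once, so no intermediate result can be used again later. Finally, every intermediate result enters everyone's beliefs, so all of them must cancel for the outcome to be exactly Bayesian.

The closest work is that of Li and Tan. Their main model was published as Li and Tan (2020), and section and result numbers below refer to the 2016 version. To my knowledge, it was not known whether learning under their dismissal rule must stop. A separate literature studies the complexity of fully Bayesian learning. Hązła et al. (2018) prove that computing an agent's action is PSPACE-hard, while Mossel, Olsman and Tamuz (2016) obtain efficient computation and polynomial convergence time with Gaussian signals. Here each update is elementary, and the difficulty falls on an analyst who wants to predict the long run.

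Undecidability is known for other network processes. Chazelle (2012) shows that influence systems can simulate Turing machines, using designed rules that change the communication graph with the state. Alafin, Mertzios and Spirakis (2026) show that termination of a flooding process is undecidable when an adversary who controls delays can run an arbitrary program. In this paper the network is fixed, all agents use the same given rule, and the program is encoded in the links alone. I borrow the idea of computing with coinciding wavefronts from Izhikevich and Hoppensteadt (2009), and the universality of counter machines from Minsky (1967).

Section 2 presents the rule and Section 3 derives its basic properties. Section 4 gives the main result. Section 5 discusses its boundaries and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Finitely many agents form a connected, undirected network without triangles. They share a uniform prior over finitely many states. Beliefs are written as vectors of log odds against a reference state, and a signal is identified with its vector of log-likelihood ratios. Bayes' rule is then addition.

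### 2.1 The learning rule

In period $t$, agent $i$ reports $p^i_t$ and expects neighbor $j$ to report $p^{ij}_t$. All of these vectors are zero at $t=0$. The signal she infers from $j$ is
$$\alpha^{ij}_t=p^j_t-p^{ij}_t .$$
If this vector is nonzero, she *hears* it from $j$. She may also hear a signal from nature. She *accepts* a signal in the first period in which she hears it, and dismisses it afterwards. Let $\Delta^i_t$ be the sum of the distinct signals she accepts in period $t$. Then
$$p^i_{t+1}=p^i_t+\Delta^i_t. \tag{1}$$

Agent $j$ knows that $i$ follows this rule, but he sees only what has passed between the two of them. Call $\alpha^{ij}_t$ *new to the link* if $i$ has not heard it from $j$ before period $t$, and $j$ has not heard it from $i$ in or before period $t$. He expects her to accept it exactly in this case:
$$p^{ji}_{t+1}=p^i_t+\alpha^{ij}_t\,\mathbf 1\{\alpha^{ij}_t\text{ is new to the link}\}.$$
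Subtracting from (1) gives
$$\alpha^{ji}_{t+1}=\Delta^i_t-\alpha^{ij}_t\,\mathbf 1\{\alpha^{ij}_t\text{ is new to the link}\}. \tag{2}$$
Learning *stops* if, from some period on, nobody hears anything.

**Example 1** (Li and Tan's Example 6). *Agents 1, 2, 3, 4 form a circle. Agent 1 receives $x$ in period 0, and agent 2 receives $y$ in period 1.*

In period 1, agents 2 and 4 hear $x$. In period 2, agent 1 hears $y$, while agent 3 hears $x+y$ from agent 2 and $x$ from agent 4. In period 3, agent 4 hears $y$ and $x+y$. Agent 2 hears $x$ from agent 3 and dismisses it, although it is new to their link. So in period 4, agent 3 hears $-x$ from agent 2. Continuing, every agent accepts $x$, $y$, $x+y$ and $-x$, in the periods that Li and Tan report. Learning stops at $x+2y$. $\diamond$

### 2.2 Remarks on the model

**Formalization.** Li and Tan describe the dismissal rule in words. Equation (2) takes each agent to know what a neighbor infers from her, since that inference depends only on reports they both observe. Li and Tan maintain this property in their Sections 3 and 5.2, and use it in their Example 6. Without triangles, no estimates involving three distinct agents arise.

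**Two generic signals.** From now on, two *informed agents* receive $x$ and $y$ in period 0, and nature sends nothing else. The pair is *generic*: no nontrivial integer combination of $x$ and $y$ is zero. This holds almost surely if the two vectors are drawn independently from atomless distributions. Every report is then an integer combination of $x$ and $y$, with coefficients that depend only on the network and the informed agents.

The outcome is *Bayesian* if all reports equal $x+y$ from some period on. It is *reversed* if they all equal $-(x+y)$ from some period on.

## 3 Main properties

Call the link from $i$ to $j$ *congested* in period $t$ if, in that period, $i$ accepts two or more signals that she does not hear from $j$.

**Lemma 1.** *Suppose the link from $i$ to $j$ is not congested in any period up to and including $t$. If in period $t$ agent $i$ accepts a signal that she does not hear from $j$, then $j$ hears that signal from her in period $t+1$. Otherwise he hears nothing from her.*

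Without congestion, then, each signal spreads intact and is counted once. The next lemma covers a link that may be congested in one direction.

**Lemma 2.** *Suppose the network is bipartite, with both informed agents on the same side. If the link from $j$ to $i$ is not congested before period $t$, then*
$$\alpha^{ji}_{t+1}=\Delta^i_t-\alpha^{ij}_t .$$

Two cases matter. If $i$ accepts $u$ and $v$ from two other neighbors while $j$ is silent, then $j$ hears the *sum* $u+v$. If she later hears only $u$, from $j$, she accepts nothing and $j$ hears the *echo* $-u$.

## 4 Learning outcomes with two signals

A *two-counter machine* is a finite program acting on two nonnegative integers, both initially zero. Each instruction increments a counter, decrements a positive counter, branches on whether a counter is zero, accepts, or rejects. Any Turing machine with a given input can be effectively converted to such a machine, preserving acceptance, rejection and nontermination (Minsky 1967, Chapter 14). We may assume that both counters are cleared before halting.

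**Theorem 1.** *From any two-counter machine one can compute a connected bipartite network, with at most three neighbors per agent, and two informed agents, such that the following holds under rule (1)–(2) for every generic pair of initial signals.*

1. *If the machine accepts, learning stops and the outcome is Bayesian.*
2. *If the machine rejects, learning stops and the outcome is reversed.*
3. *If the machine never halts, learning never stops.*

*In each case, some agent changes her report at least as many times as the machine executes instructions.*

The next two results concern rule (1)–(2) with two generic initial signals. Both hold within the class of bipartite networks of maximum degree three.

**Corollary 1.** *No algorithm, given a network and its two informed agents, always halts, says "yes" when the outcome is Bayesian, and says "no" when it is reversed. In particular, whether the outcome is Bayesian is undecidable. Whether learning stops is also undecidable.*

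**Corollary 2.** *For every computable function $f$, there is a network with some number $L$ of agents, two of them informed, whose outcome is Bayesian although some report changes after period $f(L)$.*

The proof of Theorem 1 passes through a simple model of circuits. I first show that networks can run circuits, and then that circuits can run machines.

### 4.1 Networks that run circuits

A *circuit* has registers $1,\dots,R$ and gates $1,\dots,M$. Each gate has three distinct registers: a first input $a$, a second input $b$, and an output $c\notin\{1,2,3\}$. Different gates may share registers. A gate also has a positive integer *delay* $k$ and an *echo delay* $k'$. There are two kinds of gates.

- A *plain* gate with number $n$ has $k'=2k-n/(4M)$.
- A *mirror* has an integer $k'$ with $k<k'<2k$. Distinct mirrors have distinct first inputs.

The *run* of a circuit is defined as follows. Its clock is called *time*, to distinguish it from the periods of a network. At time 0, the values $x$, $y$ and $x+y$ are delivered to registers 1, 2 and 3. A value *appears* when it is first delivered, and later deliveries of it are *void*. Registers do not retain values.

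If $u$ and $v$ appear in a gate's first and second inputs at the same time $s$, the gate *fires* and *uses* them. It then makes three deliveries:

- the sum $u+v$, to its output at time $s+k$;
- the first echo $-u$, to its output at time $s+k'$;
- the second echo $-v$, to no register, at time $s+k'$.

A run is *regular* if it satisfies five conditions.

- **(R1)** No delivered value is zero, and each value has only one delivery at the time it appears.
- **(R2)** No two values appear in the same register at the same time.
- **(R3)** No gate uses a value that it also delivers, counting void deliveries.
- **(R4)** If a mirror fires at time $s$, nothing appears at time $s+k'-k$.
- **(R5)** The values $-x$ and $-y$ appear by time 9.

In a regular run, gates fire only at integer times. Indeed, by induction, the deliveries at a noninteger time are the two echoes of one firing of one plain gate, which is identified by the fractional part. They fill at most one register. Thus only a mirror's first echo can be used again.

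**Proposition 1.** *From any circuit one can compute a connected bipartite network of maximum degree three, with two informed agents, that has the following properties whenever the run is regular. Each agent accepts exactly the values that appear in the run. Learning stops if and only if finitely many values appear. Some agent accepts at most one signal per period.*

In this network, each register is a hub agent, and the hubs are joined by a small tree. Each gate is an agent connected to her three hubs by long paths. A new value enters at one hub and the tree broadcasts it to the others. Path lengths are chosen so that two values reach an agent with three neighbors together only when a gate is meant to fire. The broadcast is essential: a value that passes through a gate alone is old news before it can reach the output hub.

### 4.2 Circuits that run machines

**Proposition 2.** *From any two-counter machine one can compute a circuit whose run is regular. At least one value appears per executed instruction. If the machine halts, finitely many values appear, and their sum is $x+y$ if it accepts and $-(x+y)$ if it rejects.*

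The circuit works with values $\beta+j(x+y)$. The integer $j$ holds the data. The coefficient of $x$ in the base $\beta$ keeps doubling, so the same data can recur without being dismissed. To test a counter for zero, the circuit sends out a constant that makes a later value void exactly when that counter is zero.

Cancellation comes from the echoes. Each used value is offset by its negative in everyone's beliefs. The halting instructions leave just two values unmatched, and these add up to $\pm(x+y)$.

## 5 Extensions and boundaries

**Fewer signals or neighbors.** The numbers two and three in Theorem 1 cannot be lowered. With a single signal, or with initial signals and at most two neighbors per agent, no link is ever congested. By Lemma 1, reports are then Bayesian by period $D+1$, where $D$ is the diameter. This agrees with Li and Tan's findings for one informed agent and for circles.

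**No dismissal.** Without the lists, Li and Tan's estimates evolve by a fixed integer matrix. Whether the reports eventually equal $x+y$ is then decidable by linear algebra. The undecidability is caused by the attempt to correct for repetition.

**Approximate matching.** Suppose $x$ and $y$ are not proportional, which requires at least three states. Their integer combinations then form a discrete set. Theorem 1 therefore also holds if agents treat signals within a small distance of each other as identical. The tolerance depends on $x$ and $y$, but not on the network.

**Reporting one signal at a time.** The theorem is specific to rules that incorporate several signals at once. Suppose instead that each agent treats every change in a neighbor's report as a signal, queues those she has not seen, and incorporates one per period. By induction, each change in a report is one of nature's signals. With finitely many distinct signals, everyone in a connected network eventually counts each exactly once. This is ordinary broadcast by flooding (Topkis 1985). Its cost is that agents temporarily report less than they know.

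## 6 Conclusion

Dismissing repeated signals gives correct learning in every network with one informed agent. With two given informed agents and one signal each, no algorithm identifies the networks in which it succeeds, and no computable bound limits how long success takes.

These are worst-case results. The networks are large and their path lengths are tuned, so the behavior of the rule in typical networks remains open. So does the description of the networks in which it succeeds for all locations and dates of the signals.

## A Appendix: Proofs

### A.1 The two lemmas

**Proof of Lemma 1.** Use induction on $t$. Consider the signals that $i$ heard from $j$ before period $t$, together with those that $j$ heard from $i$ up to and including period $t$. By the claim for earlier periods, these are exactly the signals that $i$ accepted before $t$. Hence a nonzero $\alpha^{ij}_t$ is new to the link if and only if $i$ accepts it at $t$. By (2), $\alpha^{ji}_{t+1}$ is the sum of the signals she accepts at $t$ without hearing them from $j$. There is at most one such signal. ∎

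**Proof of Lemma 2.** By (2) and induction, agents on the informed side hear signals only in even periods, and the others only in odd periods. The lemma is immediate if $\alpha^{ij}_t=0$, so suppose $i$ hears $v$ from $j$ at $t$.

By Lemma 1, $j$ first heard $v$ at $t-1$, and not from $i$. The same lemma shows that $i$ has not heard $v$ from him earlier. By parity he hears nothing at $t$. Thus $v$ is new to the link, and (2) gives the claim. ∎

### A.2 Proof of Proposition 1

I construct the network, predict how each value spreads, and then check that the prediction obeys the learning rule.

**Step 1: The network.** Set
$$\kappa=4(R+M),\quad E=8\kappa,\quad \epsilon_r=3^rE,\quad B=3^{R+2}E,\quad U=100B,\quad P=4MU.$$
Note that $\epsilon_r\le B/9$ for every register $r$. One unit of circuit time will last $P$ periods.

Take a path $o_4,o_5,\dots,o_{4R}$, called the *spine*. For each register $r$, join a *hub* $h_r$ to $o_{4r}$ by a path of length $B/2$. The distance between distinct hubs in this tree is
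$$D_{ac}=B+4|a-c|\in[B,B+\kappa].$$

For each gate with registers $a,b,c$ and delays $k,k'$, define $\gamma$ and $\ell$ by
$$2\gamma=k'P+\epsilon_c-\epsilon_a-D_{ac},\qquad \ell+\gamma=kP+\epsilon_c. \tag{3}$$
Add an agent for the gate. Join her to $h_a$ and $h_b$ by paths of lengths $\ell-\epsilon_a$ and $\ell-\epsilon_b$, called her *legs*. Join her to $h_c$ by a path of length $\gamma$, called her *line*. Since $2k-k'\ge1/(4M)$, each leg has length at least $U/2$. Since $k'-k\ge 3/4$,
$$\gamma-\ell=(k'-k)P-\epsilon_a-D_{ac}>U. \tag{4}$$

To reduce degrees, merge the initial parts of the legs at each hub into one *trunk*, so that the $n$th leg leaves the trunk at distance $n$ from the hub. Merge the lines at each hub into a second trunk in the same way. Lengths measured from the hubs are unchanged, and each trunk has length at most $\kappa$.

Finally add a *starter*. She has a leg of length $11P/2+\epsilon_r-\epsilon_3$ to $h_r$ for $r=1,2$, and a line of length $5P$ to $h_3$. These paths are not merged with any others. The informed agents sit at distance $P/4$ from her, with $x$ on the leg to $h_1$ and $y$ on the leg to $h_2$.

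No gate has output 1, 2 or 3, so every agent has at most three neighbors. All the path lengths between hubs, gates, the starter and the informed agents are even. The network is therefore bipartite, with all of these agents on one side.

The *core* consists of the tree joining the hubs, together with the trunks. Its diameter is less than $2B$. A *junction* is a gate agent or the starter, and her *outlet* is the directed link from her into her line. Every agent with three neighbors is a junction or lies in the core.

Renumber the periods so that the initial signals arrive in period $\epsilon_3-21P/4$, an even number. They then reach the starter together in period $\epsilon_3-5P$. We say that the starter uses $x$ and $y$.

**Step 2: The prediction.** Fix a regular run. Every delivery time is a multiple of $1/(4M)$ with fractional part in $\{0\}\cup[3/4,1)$. For a gate $g$, put
$$\delta_g=\epsilon_b-\epsilon_a+D_{bc}-D_{ac},\qquad\text{so that}\qquad 0<|\delta_g|\le B/9 .$$

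Let $s_v$ be the time at which a value $v$ appears. Let $c_v$ be the output of the gate that delivers it then, or its register if it is an initial value. Define
$$\theta_v=\begin{cases}\epsilon_{c_v}&\text{if $v$ appears in a register},\\ \epsilon_{c_v}+\delta_g&\text{if $v$ appears as a second echo of $g$},\end{cases}\qquad \tau_v=s_vP+\theta_v .$$
Thus $-B/9\le\theta_v\le 2B/9$. If distinct values $v,w$ appear at the same time, then
$$|\theta_v-\theta_w|\ge6\kappa, \tag{5}$$
$$\theta_v-\epsilon_{c_v}=\theta_w-\epsilon_{c_w}\quad\text{only if both appear in registers.} \tag{6}$$

To see this, note that simultaneous register values occupy different registers by (R2). Simultaneous second echoes come from different mirrors, which have different first inputs. So the difference in (5) is within $2\kappa$ of a nontrivial combination of the $\epsilon_r$ with coefficients in $\{-2,\dots,2\}$. The same holds for the difference between the two sides of (6), unless both values are in registers. Such a combination of powers of 3 is a nonzero multiple of $E=8\kappa$.

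A *launch* of $v$ by a junction in period $t$ means that the next agent on her line receives $v$ from her in period $t+1$. Schedule the following launches.

- If a gate fires on $u,v$ at time $s$, she launches $u+v$ in period $sP+\ell$. She launches $-u$ in period $sP+\epsilon_a+D_{ac}+\gamma$, and $-v$ in period $sP+\epsilon_b+D_{bc}+\gamma$.
- The starter launches $x+y$ in period $\epsilon_3-5P$. She launches $-x$ in period $\epsilon_1+D_{13}+5P$, and $-y$ in period $\epsilon_2+D_{23}+5P$.

All these periods are even.

For each value $v$ that appears, define its *flood* separately. It starts from the scheduled launches of $v$, and from the informed agent if $v\in\{x,y\}$. An agent who receives $v$ for the first time passes it on, for receipt in the next period, to each neighbor from whom she did not just receive it. The one exception is that a junction who uses $v$ does not pass it through her outlet. Let $t_v(i)$ be the period in which agent $i$ first receives $v$.

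**Step 3: Floods in the core.** By (3), the launch corresponding to the appearance of $v$ brings it to $h_{c_v}$ by period $\tau_v$. The same holds for the three initial values, by the choice of the starter's paths.

Any other launch of $v$ would reach the core only after period $\tau_v+U-B$. This follows from (R1), and from (R5) for the starter's echoes. A route that leaves the core and returns must pass through a junction, which takes at least $U-2\kappa$ periods. The route of $x$ or $y$ through the starter's other leg reaches the core only after period $P/2$.

The core has diameter less than $2B$, so none of these routes matters. Each core agent first receives $v$ directly from its earliest entry into the core. In particular,
$$t_v(h_{c_v})=\tau_v,\qquad t_v(h_r)=\tau_v+D_{c_vr}\quad(r\ne c_v). \tag{7}$$
From the core, $v$ reaches every other agent along the legs and lines.

For an agent $i$ on the spine, $t_v(i)-\tau_v$ is within $2\kappa$ of $B/2$. For a hub or trunk agent, it is within $2\kappa$ of either $0$ or $B$. Such an agent never first receives two values in the same period. For values appearing at different times, this is because $U=100B$. For values appearing at the same time, it follows from (5) and $|\theta_v-\theta_w|\le B/3$.

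**Step 4: Floods at the junctions.** Suppose a junction first receives $v$ in period $t$. By parity, no neighbor of hers first receives it at $t$. A neighbor who first receives it from her at $t+1$ does not pass it back. So she can receive $v$ again only if she uses it, and then only through her line.

If she does use $v$, it never enters the line from her end. For a gate this is (R3), and for the starter it is clear from her launches. It therefore travels the whole line toward her. By (7), it arrives exactly in the period scheduled for her launch of $-v$. Call this arrival a *return*.

Now fix a gate $g$. By (4) and (7), every value first reaches her through a leg. After subtracting $\ell$, the periods in which she receives something are of three types:

- **(a)** $s_vP+\theta_v-\epsilon_{c_v}$, if $c_v\in\{a,b\}$. The value comes only through the leg from $h_{c_v}$.
- **(b)** $s_vP+\theta_v+B-\max(\epsilon_a,\epsilon_b)+e$ for some $e\in[0,\kappa]$, if $c_v\notin\{a,b\}$.
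- **(c)** $(s+k'-k)P$ and $(s+k'-k)P+\delta_g$, the returns from a firing at time $s$.

Each expression is a multiple of $U$ plus a remainder. The remainder has absolute value at most $B/9$ in (a) and (c), and lies between $B/2$ and $2B$ in (b). Two receipts can therefore coincide only if their multiples of $U$ agree, and type (b) never coincides with another type.

Two receipts of type (b) differ by (5). Two of type (c) differ because $\delta_g\neq0$. Types (a) and (c) do not coincide at a mirror, by (R4). At a plain gate, a value appearing at time $s+k'-k$ must have been delivered by $g$ itself, because of the fractional part. That value has $c_v=c$ and is not of type (a).

Finally, by (6) and (R2), two receipts of type (a) coincide exactly when the values appear simultaneously in registers $a$ and $b$. This is exactly when the gate fires. The period is then $sP+\ell$, the one scheduled for the launch of the sum.

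Consider next the starter. After the initial arrival of $x$ and $y$, each value $v$ reaches her in one further period. By (7), that period is
$$\tau_v+B+5P+e\quad\text{(through her line)},\qquad\text{or}\qquad \tau_v+B+\tfrac{11}{2}P+\epsilon_1-\epsilon_3+e\quad\text{(through a leg)},$$
with $e\in[0,\kappa]$. Here we use that $x$ and $y$ return through the line, that $x+y$ goes out along the line and can come back only through a leg, and that all other values have $c_v\notin\{1,2,3\}$. Two periods of the same form differ, by (5) and the size of $U$. Two of different forms could coincide only if the appearance times differed by $1/2$, which their fractional parts rule out.

Thus a junction receives two values in one period only at a firing, counting the starter's initial one.

**Step 5: The prediction is correct.** I claim that in every period, each directed link carries at most one flood, and the signal actually heard over it is that flood's value, or nothing if there is none. This holds in the initial period. Suppose it holds through period $t$. Then, through that period, agents accept values exactly when the floods first reach them.

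No link other than an outlet has been congested so far. An agent with at most two neighbors cannot congest a link, since nature's signals arrive when nothing else is heard. A core agent with three neighbors accepts at most one signal per period, by Step 3. A junction accepts two only at a firing, one from each leg, which does not congest either leg. Lemma 1 therefore gives the claim in period $t+1$ for all links except outlets.

For an outlet, apply Lemma 2. By Step 4, there are four cases.

1. The junction hears nothing. The outlet carries nothing.
2. She hears a single value $v$ for the first time. She does not use $v$, since used values first reach her at a firing. The outlet carries $v$, unless $v$ came through the line.
3. She hears $u$ and $v$ at a firing. The outlet carries $u+v$.
4. She hears the return of $v$. The outlet carries $-v$.

These are exactly the transmissions and launches of the floods, which proves the claim.

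Each agent therefore accepts exactly the values that appear. If there are finitely many, there are finitely many launches and transmissions, so learning stops. Otherwise it does not. By Step 3, a hub accepts at most one signal per period. ∎

### A.3 Proof of Proposition 2

Let $d=x+y$ and write $\langle\sigma,j\rangle=\sigma x+jd$. By genericity, this representation is unique. Call $\sigma$ the *stamp*. The initial values are $x=\langle1,0\rangle$, $y=\langle-1,1\rangle$ and $d=\langle0,1\rangle$.

I specify a gate's inputs by the values that appear in them. Unless stated otherwise, a gate is plain and has an output register of its own.

**Step 1: Generating enough values.** Use the gates in the table below. Mirrors are shown with their two delays $(k,k')$.

| Fires at | First, second input | Delays | Values that appear in its output at integer times |
|---|---|---|---|
| 0 | $\langle-1,1\rangle,\langle1,0\rangle$ | $(3,4)$ | echo $\langle1,-1\rangle$ at 4 |
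| 0 | $\langle0,1\rangle,\langle-1,1\rangle$ | $(4,7)$ | $\langle-1,2\rangle$ at 4; echo $\langle0,-1\rangle$ at 7 |
| 0 | $\langle0,1\rangle,\langle1,0\rangle$ | 4 | $\langle1,1\rangle$ at 4 |
| 4 | $\langle-1,2\rangle,\langle1,-1\rangle$ | $(2,3)$ | echo $\langle1,-2\rangle$ at 7 |
| 4 | $\langle1,1\rangle,\langle-1,2\rangle$ | 3 | $\langle0,3\rangle$ at 7 |
| 4 | $\langle1,1\rangle,\langle1,-1\rangle$ | 3 | $\langle2,0\rangle$ at 7 |
| 7 | $\langle0,3\rangle,\langle1,-2\rangle$ | $(2,3)$ | echo $\langle0,-3\rangle$ at 10 |
| 7 | $\langle0,3\rangle,\langle0,-1\rangle$ | 3 | $\langle0,2\rangle$ at 10 |
| 7 | $\langle0,3\rangle,\langle2,0\rangle$ | 3 | $\langle2,3\rangle$ at 10 |
| 7 | $\langle0,-1\rangle,\langle2,0\rangle$ | 3 | $\langle2,-1\rangle$ at 10 |
| 10 | $\langle2,3\rangle,\langle0,2\rangle$ | 1 | $\langle2,5\rangle$ at 11 |
| 10 | $\langle2,-1\rangle,\langle0,2\rangle$ | 1 | $\langle2,1\rangle$ at 11 |
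| 10 | $\langle2,-1\rangle,\langle0,-3\rangle$ | 1 | $\langle2,-4\rangle$ at 11 |
| 10 | $\langle2,3\rangle,\langle2,-1\rangle$ | 2 | $\langle4,2\rangle$ at 12 |

The sums of the first, third and fourth mirrors are void. The first mirror's second echo is $-x$, which appears at time 4. The other mirrors' second echoes are void. No listed value is preempted by a plain gate's echo: such echoes deliver $\langle0,-1\rangle$, $\langle1,-2\rangle$ and $\langle0,-3\rangle$ only after times 7, 9 and 12, respectively.

Add the three values at time 11 in pairs, with delay 1. At time 12 we then have $\langle4,j\rangle$ for $j\in\{-3,1,2,6\}$. Continue with six rounds of gates of delay 1. Each round doubles the stamp and forms the following sums of second coordinates.

| Sums formed | Result |
|---|---|
| $-3+1,\ -3+2,\ 1+2,\ 1+6,\ 2+6$ | $-2,-1,3,7,8$ |
| $-2+3,\ -1+3,\ -2+7,\ -1+8$ | $1,2,5,7$ |
| $1+5,\ 2+5,\ 1+7,\ 2+7$ | $6,7,8,9$ |
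| $6+7,\ 6+8,\ 7+8,\ 7+9,\ 8+9$ | $13,\dots,17$ |
| $13+14,\ 13+15,\ 13+16,\ 13+17,\ 14+17,\ 15+17,\ 16+17$ | $27,\dots,33$ |
| $27+28,\ 28+30,\ 29+30,\ 29+31,\ 30+31,\ 30+32,\ 31+32,\ 32+33$ | $55,\ 58,\dots,63,\ 65$ |

With $\beta=\langle256,60\rangle$, the last round gives $\beta+jd$ for $j\in\{-5,-2,-1,0,1,2,3,5\}$.

**Step 2: Representing the machine.** Say that $\beta+jd$ has *position* $j$ relative to the base $\beta$. When two values with base $\beta$ are added, their positions add and the base becomes $2\beta$.

For counter contents $n_1,n_2$, let $m_1=5+n_1$ and $m_2=-5-n_2$. A *frame* consists of seven values with a common base and positions
$$W=\{-2,-1,0,1,2,m_1,m_2\}.$$

There are seven *shared* registers, one for each entry of a frame, and a register $T_q$ for each instruction $q$. The circuit *enters* $q$ when a frame appears in the shared registers and a further value of the same stamp, the *token*, appears simultaneously in $T_q$. Direct the last round of Step 1 so that the circuit enters the first instruction with zero counters, using position 3 as the token.

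Each instruction $q$ has its own gates. The first seven have delay 1 and add the token in $T_q$ to each shared register. This moves the frame into registers private to $q$. The new base is the old base plus the token, so positions are unchanged and the stamp doubles. No other instruction's gates fire, because no other token is present. Below, time is counted from the appearance of this private frame.

To *copy* a frame, form $j+0$ for each nonzero position $j$, and form position $0$ as $1+(-1)$. This uses all seven values.

*Increment or decrement.* Copy the frame to the shared registers with delay 1, but add $1$ or $-1$ in place of $0$ to the relevant $m_i$. At the same time, deliver the token $3=1+2$ to the next instruction. The eight positions are distinct, since $m_1\ge5$ and $m_2\le-5$ afterwards.

*Zero test.* Suppose the instruction tests the first counter, going to $q_0$ if it is zero and to $q_1$ otherwise. Make the following deliveries.

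| Time | Positions delivered | Inputs appeared at |
|---|---|---|
| 1 | $3=1+2$ and $-3=(-1)+(-2)$ | 0 |
| 2 | a copy of the frame, and $m_1-2=m_1+(-2)$ | 0 |
| 3 | $m_1-2=(m_1-2)+0$ and $m_1-1=(m_1-2)+1$ | 2 |
| 4 | $j+0$ for each nonzero $j\in W$, and $m_1-1=m_1+(-1)$ | 2 |
| 4 | $0=3+(-3)$, completing a frame | 1 |
| 5 | a copy of the frame, to the shared registers | 4 |
| 5 | $(m_1-1)+0$, to $T_{q_0}$ | 4 |
| 5 | $(m_1-2)+(m_1-1)$, to $T_{q_1}$ | 3 |

If the base at time 0 is $\beta$, it is $2\beta$ at times 1 and 2, $4\beta$ at times 3 and 4, and $8\beta$ at time 5.

Suppose $n_1=0$. Then $m_1-2=3$, so its delivery at time 2 is void. The two gates delivering at time 3 do not fire. Hence $m_1-1$ appears at time 4, and the circuit enters $q_0$ with a token at position 4.

Suppose $n_1>0$. Then $m_1-2\ge4$ appears at time 2, and both values at time 3 appear. This makes the delivery of $m_1-1$ at time 4 void. The circuit enters $q_1$ with a token at position $2m_1-3>m_1$.

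In both cases, no other two positions with the same base coincide, and every listed value that appears before time 5 is used. To test the second counter, exchange $m_1$ with $m_2$ and reverse the signs of the constants.

**Step 3: Halting.** At an accepting instruction, $W=\{0,\pm1,\pm2,\pm5\}$. Form $j+0$ for the six nonzero positions. These appear at time 1, with a base that we now call $\beta$.

A plain gate adds positions $5$ and $-5$, so that $2\beta$ appears at time 2. Two mirrors with delays $(3,5)$ take the ordered inputs $(1,-1)$ and $(-2,2)$. Their sums both equal $2\beta$ and are void at time 4. Their first echoes, $-\beta-d$ and $-\beta+2d$, appear at time 6. A last plain gate adds these, so that $-2\beta+d$ appears at time 7. The values $2\beta$ and $-2\beta+d$ are not used.

At a rejecting instruction, reverse the order of the inputs of both mirrors. The unused values are then $2\beta$ and $-2\beta-d$.

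**Step 4: Regularity.** From time 12 of the run until the halting mirrors fire, every used value has a positive stamp. Its echo has a negative stamp and cannot preempt a sum. Stamps double along the computation, so sums can coincide only within one stamp. Those coincidences were listed in Steps 2 and 3.

Each input of a halting mirror is used by no other gate, so its echo is new at time 6 of that instruction. The final sum has a more negative stamp than any other value. The deliveries at a noninteger time are two distinct echoes. Together with the tables, this gives (R1). Only one instruction is active at a time, which gives (R2).

The gates of Steps 1 and 3 fire at most once, on nonzero values with a nonzero sum, so they satisfy (R3). Any other gate uses values of some stamp $\sigma>0$ and delivers stamps $2\sigma$ and $-\sigma$. Between two of its firings, the stamp grows by a factor of at least four. It therefore satisfies (R3) too.

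The four mirrors of Step 1 have $s+k'-k=1,3,5,8$, and nothing appears at those times. For the halting mirrors, the relevant time is time 3 of their instruction, when nothing appears. This gives (R4). Both $-x$ and $-y$ appear at time 4, which gives (R5). Distinct mirrors have distinct first input registers, as the definition of a circuit requires.

**Step 5: The total.** If the machine halts, finitely many values appear. The negative of every used value appears, and so does the negative of every echo. Every value is used or is an echo, apart from the two left over in Step 3. These two are the only values whose stamp has the largest absolute value, so all other values cancel in pairs.

The total is therefore $2\beta+(-2\beta+d)=d$ on acceptance, and $-d$ on rejection. Whether or not the machine halts, each executed instruction makes new values appear. ∎

### A.4 The main results

**Proof of Theorem 1.** Apply Proposition 1 to the circuit from Proposition 2. By (1), an agent's report is the sum of the signals she has accepted. If the machine halts, learning stops and every report equals the sum of the values that appear. This is $x+y$ on acceptance and $-(x+y)$ on rejection. If it does not halt, infinitely many values appear and learning never stops. An agent who accepts at most one signal per period changes her report once for every value, and hence at least once per executed instruction. ∎

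**Proof of Corollary 1.** By Theorem 1, such an algorithm would yield an always-halting procedure that says "yes" on accepting machines and "no" on rejecting ones. None exists: by the recursion theorem, some machine runs the procedure on itself, rejects after "yes," and accepts after "no." Deciding whether learning stops would decide the halting problem. ∎

**Proof of Corollary 2.** Suppose the claim fails for some computable $f$. Given a machine, compute the network of Theorem 1 and its number of agents $L$. If the machine accepts, no report changes after period $f(L)$, so the machine executes at most $f(L)$ instructions. Running it for that long would decide whether it accepts, which is impossible. ∎
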